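# The Capacity of k-Winner Classifiers Without the Reject Option

Claude

*Autonomous unpublished manuscript*

***Abstract*—A k-winner classifier with N fixed prototypes labels a pattern when its k nearest prototypes agree, and discards it otherwise. Its unanimous decisions shatter only ⌊N/k⌋ patterns. This paper asks whether the discarded patterns can be labeled so that the resulting ordinary classifiers retain a capacity of that order. They cannot, whatever rule is used. Every completion has Vapnik–Chervonenkis (VC) dimension at least N^{1/2−o(1)} for all k up to N exp(−(ln N)^{2/3}), where N/k is smaller than any power of N. The dimension is also unbounded at every fixed ratio k/N < 1/2, and this threshold is sharp. For small k it is nearly linear in N. The proofs rest on a dimension-free hypercontractive inequality that holds uniformly over a VC class, and on a covering lemma for families of labelings.**

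***Index Terms*—Disambiguation, growth function, hypercontractivity, partial concept classes, prototype classifiers, VC dimension.**

## I. Introduction

Agreement among several prototypes is a natural source of confidence in a decision. The K-winner machine (KWM) of Ridella, Rovetta, and Zunino [1] turns this idea into a means of capacity control. Its elementary classifier answers only when the $k$ best-matching prototypes, out of $N$, carry the same label. Theorem 2 of [1] assigns this classifier the growth function $2^{\lfloor N/k\rfloor}$, which is then inserted in Vapnik's bounds [2].

That count is correct for the labelings of a sample in which no pattern is discarded. The set of discarded patterns, however, changes with the prototype labels, whereas classical theory deals with classifiers defined everywhere. The KWM itself avoids rejection by falling back on the nearest prototype, which restores the full VC dimension $N$. Some other fallback rule might preserve the gain. Whether one exists decides whether unanimity reduces capacity in the classical sense.

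In present terminology, the question concerns the *disambiguation* of a partial concept class. Alon, Hanneke, Holzman, and Moran [3] constructed partial classes of small dimension whose completions all have large dimension; see also [4]. They asked about half-spaces with a margin. That problem, and its discrete form known as Gap Hamming, were studied by topological methods in [5]–[7]. Bourneuf, Kiladjian, and Thomassé [8] then proved that the completions of both have unbounded VC dimension.

Unanimity constrains a completion much less than a margin does. A margin decision survives the corruption of a constant fraction of the coordinates. A single dissenting prototype frees a k-winner completion from any constraint, so it may decide by consulting a few privileged prototypes. Lower bounds for margin classifiers therefore do not apply.

This paper shows that no fallback rule preserves the gain. The least capacity of a completion is not bounded by any function of $N/k$, and it is polynomial in $N$ over nearly the whole range of $k$. No earlier lower bound exceeding $\lfloor N/k\rfloor$ is known to the author.

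Section II defines completions. Section III states the results and outlines the argument. Section IV discusses what remains open. The Appendixes contain the proofs.

## II. k-Winner Classifiers and Their Completions

### A. Unanimous Decisions

Index the prototypes by $[N]=\{1,\dots,N\}$. A *calibration* is a vector of labels $a\in\{\pm1\}^N$. A pattern is represented by its *winner set* $S$, which consists of its $k$ nearest prototypes.

The bound in [1] is meant to hold in every data dimension, so we let all $k$-subsets occur as winner sets. This happens, for example, when the prototypes are the unit vectors of $\mathbb R^N$ and the patterns are the indicator vectors of the sets $S$.

The classifier outputs $\sigma$ if $a_i=\sigma$ for all $i\in S$, and discards $S$ otherwise. Two intersecting winner sets never receive opposite labels, while disjoint ones can be labeled freely. Unanimous decisions therefore shatter exactly $\lfloor N/k\rfloor$ patterns.

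### B. Completions

A *completion* assigns to each calibration $a$ a $\{\pm1\}$-valued function $f_a$ on all winner sets that agrees with every unanimous decision. Its other values may depend on $a$ and $S$ in any way. Let $\mathrm{GF}(n)$ denote the growth function of the class $\{f_a\}$, and define

$$V(N,k)=\min_{\text{completions}}\ \mathrm{VCdim}\{f_a: a\in\{\pm1\}^N\}.$$

Clearly $\lfloor N/k\rfloor\le V(N,k)\le N$. If $k>N/2$, no calibration is unanimous for both signs. Constant classifiers then suffice, and $V(N,k)=1$.

A sample fixed in advance cannot improve much on the lower bound. Any $n$ winner sets are all met by some set of $\lceil (N/k)\ln(n+1)\rceil$ prototypes, and on that sample a completion need consult no others. A hard sample must be built from the completion itself.

## III. Theory

### A. Lower Bounds on Capacity

The main result is the following.

**Theorem 1:** There is an absolute constant $C$ such that, for all sufficiently large $N$ and all $1\le k\le N\exp(-(\ln N)^{2/3})$,

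$$V(N,k)\ \ge\ \sqrt N\,\exp\big(-C\sqrt{\ln N}\big).$$

At the upper end of this range, unanimous decisions shatter $N^{o(1)}$ patterns, while every completion shatters $N^{1/2-o(1)}$. The next theorem covers winner sets containing a fixed fraction of the prototypes.

**Theorem 2:** For every fixed $0<c<1/2$, one has $V(N,\lfloor cN\rfloor)\to\infty$ as $N\to\infty$.

For $1/3<c<1/2$, the dimension assigned in [1] equals 2 for large $N$. By Section II-B, the threshold $1/2$ cannot be raised.

Theorem 2 implies the Gap Hamming theorem of [8]. Encode $S$ by its $\pm1$ indicator vector, and suppose that both classes of $a$ have at least $k$ members. Unanimity then puts this vector within Hamming distance $N-2k$ of $a$ or of $-a$, according to the sign. Constant classifiers serve all other calibrations. Thus a completion of Gap Hamming yields a k-winner completion when $k/N$ is close enough to $1/2$.

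For small $k$, an elementary argument comes within a logarithm of the upper bound.

**Theorem 3:** If $N$ is sufficiently large and $k^3\le N/(2000\log_2N)$, every completion satisfies $\mathrm{GF}(N^2)\ge2^{N/2}$. Hence $V(N,k)\ge N/(5\log_2N)$.

### B. A Transfer Inequality for VC Classes

Let $y,y',\xi$ be independent standard normal vectors in $\mathbb R^n$, and let

$$T_sg(u)=\mathbb E\,g\big(e^{-s}u+\sqrt{1-e^{-2s}}\,\xi\big)$$

be the Ornstein–Uhlenbeck operator. Let $\mathcal D$ be a finite family of Borel sets, and let $D(y)\in\mathcal D$ be *any* measurable choice. Put

$$M(\phi,s,\lambda)=\big\|(T_s1_{D(y)})(y\cos\phi+y'\sin\phi)\big\|_\lambda ,$$

where the $L^\lambda$ norm is taken over $(y,y')$. For small $\phi$, the set is examined near the point that selected it. For $\phi=\pi/2$, it is examined at an independent point.

**Theorem 4:** There is an absolute constant $C_0$ with the following property. Let $\mathcal D$ have VC dimension at most $d\ge1$. Let $0<t\le1$, $0<\delta\le1/2$, and $\phi_0,\phi_1\in[t,\pi/2]$. If

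$$\lambda\ge\frac{C_0d}{\delta}\ln\frac{C_0d}{\delta t},\tag{1}$$

then

$$M(\phi_1,\,t/2,\,e^{C_0/t}\lambda)\ \ge\ M(\phi_0,t,\lambda)-\delta .$$

The dimension $n$ does not appear, and the angle may move in either direction. The proof differentiates a norm with a moving exponent, as Gross did [9], and controls the dependence on $y$ by chaining.

### C. Outline of the Main Argument

Theorem 1 is proved by splitting the set of calibrations repeatedly. Along the way, a growing set $E$ of prototypes is excluded from all winner sets. This disables rules that rely on privileged prototypes.

1. After suitable exclusions, the current family of calibrations can make a sparse random set unanimous with either sign (Lemma 4).
2. Two of its members then disagree near the point that generated the set. By Theorem 4, the family has large diameter in a metric that does not depend on that point (Lemma 1), so it can be split.
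3. Theorem 4, used in the opposite direction, shows that all splits along a typical branch are visible near one random point (Lemma 2).
4. That point activates few prototypes. Describing the exclusions among them takes far fewer bits than the splits produce, so a single sample separates very many calibrations.

Excluding predictable coordinates follows the projection step of Raz and McKenzie [10]. Inequality (7) below is a form of entropic independence [11], and Lemma 3 is related to global hypercontractivity [12]. The splitting uses ball growing, as in [13]. Theorem 3 uses the minimax view of boosting [14].

## IV. Discussion and Conclusion

The quantity $\lfloor N/k\rfloor$ does govern learning when the data are promised to be unanimous and correctly labeled under some calibration. This follows from [3]. The present results show that it is not the capacity of any everywhere-defined version of the classifier. In high dimension, the reduction obtained from unanimity depends on the reject option itself.

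Two quantitative questions remain. Theorem 1 leaves a gap between $\sqrt N$ and $N$, because its sample has size exponential in the VC dimension. Theorem 2 gives no useful rate, and polynomial growth at a fixed ratio $k/N$ is not proved here. All the bounds are asymptotic, and their constants have not been optimized.

## Appendix A: Conventions and Known Results

Throughout, $C$ denotes an absolute constant that may change from line to line. A *$p$-random* set contains each element independently with probability $p$. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms.

For a class of VC dimension at most $d\ge1$, we use three facts.

- **Sauer's bound [15].** The growth function is at most $(n+1)^d$, and at most $(en/d)^d$ for $n\ge d$. Consequently, the pairwise disagreement sets have VC dimension at most $10d$, and so do their complements.
- **Haussler's bound [16].** Under any probability measure, a subfamily with pairwise disagreement at least $\epsilon\in(0,1]$ has at most $e(d+1)(2e/\epsilon)^d$ members.
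- **The net theorem [17].** With probability at least $0.99$, a sample of $Cd$ independent points meets every set in the class that has measure above $0.01$.

We also use Dudley's entropy integral, Gaussian concentration, Pinsker's and Shearer's inequalities, and the entropy inequality $\mathbb E_\pi X\le\mathrm{KL}(\pi\|P)+\ln\mathbb E_Pe^X$; see [18].

Finally, we use **Friedgut's theorem** for finite product spaces [19], [20, Ch. 10]. A Boolean function of total influence at most $I$ agrees, outside probability $\epsilon$, with a Boolean function of boundedly many coordinates. The bound depends only on $I$, $\epsilon$, and a lower bound on the atoms of the coordinate distribution.

Given a completion, extend $f_a$ to all subsets of $[N]$. If $|S|\ge k$, use the $k$ smallest elements of $S$. If $|S|<k$, output $+1$. This increases neither the VC dimension nor the growth function, and

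$$f_a(S)=\sigma\quad\text{whenever }|S|\ge k\text{ and }a\equiv\sigma\text{ on }S.\tag{2}$$

## Appendix B: Proof of Theorem 4

For $0\le\tau\le1$, set

$$\phi=\phi_0+\tau(\phi_1-\phi_0),\qquad s=t(1-\tau/2),\qquad \ell=\lambda e^{80\tau/t}.$$

The vectors $u=y\cos\phi+y'\sin\phi$ and $v=-y\sin\phi+y'\cos\phi$ are independent and standard normal. Define

$$h=\delta/2+(T_s1_{D(y)})(u),\qquad \Psi=\mathbb Eh^\ell,\qquad g=\ell\,\nabla h/h,$$

where spatial derivatives are taken in $u$ with the set held fixed. Let $\pi$ be the law with density $h^\ell/\Psi$, and let $R$ be its relative entropy with respect to the original law. Differentiation under the expectation is justified because $h\ge\delta/2$ and its spatial derivatives are bounded.

*Step 1: The derivative of the norm.* Direct computation gives

$$\partial_\phi\ln\Psi=\mathbb E_\pi\langle v,g\rangle,\qquad \partial_\ell(\ell^{-1}\ln\Psi)=R/\ell^2 .$$

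Also $\partial_sh=\mathcal Lh$, where $\mathcal L=\Delta-\langle u,\nabla\rangle$. Integrate by parts in $y'$ with $y$ fixed. Since $y'/\sin\phi-u=v\cot\phi$, this gives $\mathbb E\mathcal L(h^\ell)=\cot\phi\;\mathbb E\langle v,\nabla h^\ell\rangle$. Hence

$$\partial_s\ln\Psi=\cot\phi\;\mathbb E_\pi\langle v,g\rangle-(1-1/\ell)\,\mathbb E_\pi|g|^2 .$$

Using $t\cot\phi\le1$ and $\ell\ge2$, we obtain

$$\ell\frac{d}{d\tau}\ln\|h\|_\ell\ \ge\ -3\,\mathbb E_\pi|\langle v,g\rangle|+\frac t4\mathbb E_\pi|g|^2+\frac{80}tR .\tag{3}$$

*Step 2: Chaining.* Fix $u$. For $D\in\mathcal D$, let

$$b_D=\nabla T_s1_D(u)=(e^{2s}-1)^{-1/2}\,\mathbb E[\xi\,1_D(x)],\qquad x=e^{-s}u+\sqrt{1-e^{-2s}}\,\xi .$$

Bessel's inequality gives $|b_D-b_{D'}|^2\le\Pr(x\in D\triangle D')/t$.

Put $\epsilon=\delta/(2\ell)$ and $\bar b_D=b_D/\max(|b_D|,\epsilon)$. This normalization is $(1/\epsilon)$-Lipschitz and takes values in the unit ball. By Haussler's bound, the vectors $\bar b_D$ are covered by $(C/(t\epsilon^2z^2))^d$ balls of any radius $z\le1$. For $Z=\max_D|\langle v,\bar b_D\rangle|$, Dudley's integral yields

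$$\mathbb E[Z\mid u]\le\sqrt K,\qquad K=Cd\ln\frac{\ell}{\delta t}.$$

Since $Z$ is 1-Lipschitz in $v$, Gaussian concentration gives $\mathbb E\exp((Z-\sqrt K)_+^2/4)\le2$. The entropy inequality then gives

$$\mathbb E_\pi Z^2\le2K+8R+6.\tag{4}$$

*Step 3: Cancellation.* Because $h\ge\delta/2$, we have $|\langle v,g\rangle|\le Z(|g|+1)$. Therefore

$$3|\langle v,g\rangle|\le\frac t4|g|^2+\frac{10}tZ^2+3 .$$

Insert this and (4) in (3). The terms in $|g|^2$ and $R$ cancel, leaving

$$\frac d{d\tau}\ln\|h\|_\ell\ge-\frac{Cd}{t\ell}\ln\frac\ell{\delta t}.$$

As $d\tau=t\,d\ell/(80\ell)$, the total decrease is at most $Cd\lambda^{-1}\ln(e\lambda/(\delta t))$. By (1), this is at most $\delta/4$ when $C_0$ is large. Thus

$$\delta/2+M(\phi_1,t/2,e^{80/t}\lambda)\ \ge\ (1-\delta/4)\,M(\phi_0,t,\lambda).$$

Since $M\le1$ and $M$ is nondecreasing in its exponent, the theorem follows on taking $C_0\ge80$. Q.E.D.

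## Appendix C: Separating Calibrations

Fix a completion of VC dimension at most $d$. Fix also $0<\theta'<\theta$, $0<t\le1$, and $0<\delta\le0.01$. Let $Q$ be the standard normal tail function. For $x,y\in\mathbb R^N$ and $E\subseteq[N]$, define

$$S_E(x)=\{i\notin E:x_i>\theta\},\qquad J(y)=\{i:y_i>\theta'\},$$

$$D_E(a,a')=\{x:f_a(S_E(x))\ne f_{a'}(S_E(x))\}.$$

For fixed $E$, the sets $D_E(a,a')$ have VC dimension at most $10d$ and include the empty set.

Suppose $x=\rho y+\sqrt{1-\rho^2}\,\xi$ with $e^{-t}\cos t\le\rho<1$. Then $1-\rho^2\le3t$, so

$$\Pr(x_i>\theta\mid y)\le\alpha:=\exp\!\Big(-\frac{(\theta-\theta')^2}{6t}\Big)\qquad\text{for }i\notin J(y).\tag{5}$$

Let $\lambda_0$ be the right side of (1) for the parameters $(10d,\delta,t/2)$. Put $\lambda_1=e^{C_0/t}\lambda_0$ and $\lambda_2=e^{2C_0/t}\lambda_1$, and define

$$\mathrm{dist}_E(a,a')=\|T_{t/2}1_{D_E(a,a')}\|_{\lambda_1}$$

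under the standard normal law. This is a pseudometric, by positivity of $T_{t/2}$ and Minkowski's inequality.

Call a family of calibrations *$(p,E)$-covering* if the following holds for each sign $\sigma$: with probability at least $0.8$, a $p$-random subset of $[N]\setminus E$ is labeled $\sigma$ throughout by some member of the family. Lowering $p$ preserves this property.

**Lemma 1:** There is an absolute constant $C_1$ with the following property. Suppose that $p\ge Q(\theta')+C_1d\alpha$, and that a binomial variable with parameters $N-|E|$ and $Q(\theta)-\alpha$ is at least $k$ with probability at least $0.99$. Then every $(p,E)$-covering family has $\mathrm{dist}_E$-diameter at least $1/2$.

*Proof:* Let $m=C_1d$ be the sample size in the net theorem for dimension $10d$. With $\rho=e^{-t}\cos t$ and independent standard normal vectors $\xi^j$, put $x^j=\rho y+\sqrt{1-\rho^2}\,\xi^j$ for $0\le j\le m$. Write

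$$S_0=S_E(x^0)\cap J(y),\qquad P_j=S_E(x^j)\setminus J(y).$$

By (5), the set $(J(y)\setminus E)\cup P_1\cup\dots\cup P_m$ is $p'$-random for some $p'\le p$. With probability at least $0.6$, some members $a,a'$ of the family label it entirely $+1$ and entirely $-1$, respectively. Choose such a pair when it exists, and choose $a=a'$ otherwise.

With probability at least $0.99$, we have $|S_0|\ge k$. When both events occur, (2) shows that $f_a$ and $f_{a'}$ disagree on $S_0\cup P_j$ for every $1\le j\le m$.

Given $(y,S_0)$, the sets $S_0\cup P_j$, $0\le j\le m$, are independent and identically distributed, and the chosen pair is independent of $P_0$. Apply the net theorem to the agreement sets. It follows that $x^0\in D_E(a,a')$ with probability at least $0.57$.

Fix $\xi^1,\dots,\xi^m$ so that this bound still holds. Then $D(y)=D_E(a,a')$ is a function of $y$ alone, and $M(t,t,\lambda_0)\ge0.57$. Theorem 4 gives $M(\pi/2,t/2,\lambda_1)\ge1/2$. The $\lambda_1$th power of this norm is an average of values $\mathrm{dist}_E(a,a')^{\lambda_1}$, so some pair is at distance at least $1/2$. Q.E.D.

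Let $\mu_y$ be the conditional law of $x$ given $y$ when $\rho=e^{-t/4}\cos t$. Call $y$ *good for $E$* if every pair with $\mathrm{dist}_E(a,a')\ge4\delta$ satisfies $\mu_y(D_E(a,a'))\ge\delta^{\lambda_2}$.

**Lemma 2:** For each $E$, the vector $y$ is good for $E$ with probability at least $1-2^{-\lambda_1}$.

*Proof:* Suppose not. For each $y$ that is not good, let $D(y)$ be an offending disagreement set. Put $D(y)=\emptyset$ elsewhere. Then $M(\pi/2,t/2,\lambda_1)\ge2\delta$.

Theorem 4, with $t/2$ in place of $t$, gives $M(t,t/4,\lambda_2)\ge\delta$. But a smoothed indicator lies in $[0,1]$, so

$$M(t,t/4,\lambda_2)^{\lambda_2}\le\mathbb E\,\mu_y(D(y))<\delta^{\lambda_2},$$

a contradiction. Q.E.D.

## Appendix D: Covering Families

The first lemma concerns an arbitrary family of sets, which need not be monotone.

**Lemma 3:** Let $G$ be a family of subsets of a finite set $F$. Let $r\ge1$ be an integer, $\beta>0$, and $0<p\le q/2\le1/4$. Let $U_p\subseteq U_q$ be $p$-random and $q$-random subsets of $F$, coupled independently across elements. Suppose that $\Pr(B\cup U_q\in G)\le\beta$ whenever $|B|\le r$. Then

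$$\Pr\Big[\Pr(U_q\in G\mid U_p)>(r+1)\beta\Big]\le\kappa^r,\qquad \kappa=\frac p{\beta^2}\Big(\frac{16}q\Big)^{r+1}.$$

*Proof:* Let the elements arrive according to independent rate-one Poisson clocks. Take $U_p$ and $U_q$ to be the elements present at times $\tau_p=-\ln(1-p)\le2p$ and $\tau_q=-\ln(1-q)$. For $\tau\le\tau_p$, define the martingales

$$h_\tau(B)=\Pr(B\cup U_q\in G\mid\text{arrivals up to }\tau),\qquad m_\tau(I)=\sum_{B\subseteq I}(-1)^{|I\setminus B|}h_\tau(B).$$

The arrivals in $(\tau,\tau_q]$ form a $q'$-random set with $q'\ge q/2$. Regard $1_G$ as a function of that set. Its biased Fourier coefficient at $I$ is $(q'/(1-q'))^{|I|/2}m_\tau(I)$. Parseval's identity gives

$$\sum_{|I|\le r+1}m_\tau(I)^2\le(2/q)^{r+1}.$$

When $j$ arrives, $h(B)$ is replaced by the previous value of $h(B\cup\{j\})$. Thus $m(I)$ jumps by $-m(I)$ if $j\in I$, and by $m(I\cup\{j\})$ otherwise. Between arrivals the paths are smooth. The vector martingale $(m_\tau(I))_{|I|\le r}$ therefore accumulates expected quadratic variation at rate at most $(2r+1)(2/q)^{r+1}$.

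Set $\sigma_0=0$. Let $\sigma_{l+1}$ be the first time after $\sigma_l$ at which some $h(B)$ with $|B|\le r$ differs from its value at $\sigma_l$ by at least $\beta$. Since $h(B)=\sum_{I\subseteq B}m(I)$, the vector martingale must then have moved by at least $2^{-r/2}\beta$. Given the past at $\sigma_l\le\tau_p$, Doob's inequality bounds the probability that $\sigma_{l+1}\le\tau_p$ by

$$2^r\beta^{-2}\cdot2p\,(2r+1)(2/q)^{r+1}\le\kappa .$$

Hence $\Pr(\sigma_r\le\tau_p)\le\kappa^r$.

We claim that $h_{\sigma_l}(B)\le(l+1)\beta$ whenever $|B|\le r-l$. For $l=0$ this is the hypothesis. If it holds for $l$, then just before $\sigma_{l+1}$ these values are at most $(l+2)\beta$. At most one element arrives at that instant, and it can be absorbed into $B$. This proves the claim for $l+1$.

Consequently $h_{\tau_p}(\emptyset)\le(r+1)\beta$ unless $\sigma_r\le\tau_p$. Q.E.D.

For the rest of this Appendix and the proof of Theorem 1, $N$ is large and

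$$r=\lceil\sqrt{\ln N}\rceil,\qquad\gamma=16^{-r},\qquad q=(\ln N)^{-4},\qquad p=\exp(-(\ln N)^{0.6}).$$

For a law $\nu$ on calibrations and a set $U$, let $\nu_U$ be the law of $a_U$. Its *deficiency* is $\mathrm{def}(\nu,U)=|U|\ln2-H(\nu_U)$. With $F=[N]\setminus E$ and $U_q$ a $q$-random subset of $F$, define

$$\mathrm{cost}(\nu,E)=\mathrm{def}(\nu,F)-\frac1{2q}\,\mathbb E\,\mathrm{def}(\nu,U_q)+\gamma|E| .$$

Shearer's inequality gives $\mathbb E\,\mathrm{def}(\nu,U_q)\le q\,\mathrm{def}(\nu,F)$. The cost is therefore at least $\gamma|E|$.

**Lemma 4:** Given a nonempty family $\mathcal A$ and a set $E_0$, let $(\nu,E)$ minimize the cost over laws supported in $\mathcal A$ and sets $E\supseteq E_0$. Then, whenever $\nu(Y)>0$,

$$\mathrm{cost}(\nu(\cdot\mid Y),E)\le\mathrm{cost}(\nu,E)+\ln(1/\nu(Y)).\tag{6}$$

Moreover, every family $Y$ with $\nu(Y)\ge0.9$ is $(p/8,E)$-covering.

*Proof:* A minimizer exists by compactness.

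*Step 1: Consequences of optimality.* Let $\nu'=\nu(\cdot\mid Y)$. For each set $U$,

$$\mathrm{def}(\nu',U)-\mathrm{def}(\nu,U)=\mathrm{KL}(\nu'_U\|\nu_U)+\sum_a(\nu'-\nu)(a)\ln\nu_U(a_U).$$

In the difference of the costs, the linear terms add up to the derivative of the cost in the direction $\nu'-\nu$. That derivative vanishes, because small steps of either sign are admissible. Hence

$$0\le\mathrm{cost}(\nu',E)-\mathrm{cost}(\nu,E)=\mathrm{KL}(\nu'_F\|\nu_F)-\frac1{2q}\,\mathbb E\,\mathrm{KL}(\nu'_{U_q}\|\nu_{U_q}).$$

The first divergence is at most $\ln(1/\nu(Y))$. This proves (6), and also

$$\mathbb E\,\mathrm{KL}(\nu'_{U_q}\|\nu_{U_q})\le2q\ln(1/\nu(Y)).\tag{7}$$

Next, for $i\in F$, put $\delta_i=\ln2-H(a_i\mid a_{F\setminus i})$. Moving $i$ into $E$ lowers $\mathrm{def}(\nu,F)$ by $\delta_i$, and lowers $\mathbb E\,\mathrm{def}(\nu,U_q)$ by at most $q\delta_i$. Optimality gives

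$$\delta_i\le2\gamma .\tag{8}$$

*Step 2: The hypothesis of Lemma 3 holds for almost all calibrations.* Fix $i\in F$, and define

$$e_U(a)=\mathbb E_\nu[a_i\mid a_{U\setminus i}],\qquad G_a=\{U\subseteq F:|e_U(a)|>1/4\}.$$

By (8) and Pinsker's inequality, $\mathbb Ee_U^2\le4\gamma$. Hence $\nu\{a:U\in G_a\}\le64\gamma$ for every $U$.

Fix $B\subseteq F$ with $|B|\le r$ and a labeling $b$ of $B$. Let $Y_0=\{a:a_B=b\}$. The chain rule and (8) give $\mathrm{def}(\nu,B)\le2r\gamma$, so

$$\nu(Y_0)\ge2^{-r}-\sqrt{r\gamma}\ge2^{-r-1}.$$

Put $\beta=1/(10(r+1))$ and

$$Y=\{a\in Y_0:\Pr(B\cup U_q\in G_a)>\beta\}.$$

On $Y_0$, the event $B\cup U_q\in G_a$ is decided by one fixed function of $(U_q,a_{U_q})$. Its probability is at most $2^{r+7}\gamma\le\beta/2$ given $Y_0$. If $\nu(Y)>0$, its probability exceeds $\beta$ given $Y$.

Apply (7) and Pinsker's inequality to both $Y$ and $Y_0$. The two conditional laws of $(U_q,a_{U_q})$ are within total variation $2\sqrt{q\ln(1/\nu(Y))}$ of each other. Therefore

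$$\nu(Y)\le\exp(-\beta^2/(16q))\le\exp(-(\ln N)^3/C).$$

There are at most $(2N+1)^r$ pairs $(B,b)$. So $G_a$ satisfies the hypothesis of Lemma 3, except for a set of calibrations of measure at most $N^{-3}$.

*Step 3: Sparse samples almost never predict a label.* Our parameters give $\kappa\le\sqrt p$ and $\kappa^r\le N^{-3}$. Thus

$$h:=\Pr(U_q\in G_a\mid a,U_p)$$

exceeds $1/10$ with probability at most $2N^{-3}$.

Let $\mathcal E$ be the event $|e_{U_p}|>1/2$. Given $(U_p,a_{U_p\setminus i})$, the variable $e_{U_q}\in[-1,1]$ has mean $e_{U_p}$. On $\mathcal E$, its absolute value therefore exceeds $1/4$ with conditional probability at least $1/3$. Hence

$$\tfrac13\Pr(\mathcal E)\le\mathbb E[h\,1_{\mathcal E}]\le\tfrac1{10}\Pr(\mathcal E)+2N^{-3},$$

so $\Pr(\mathcal E)\le9N^{-3}$. Jensen's inequality for the convex function $(|\cdot|-1/2)_+$ now gives

$$\Pr\big(|e_{U_p\cap[1,i)}|>3/4\big)\le18N^{-3}.\tag{9}$$

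*Step 4: Coupling.* Fix a sign $\sigma$. Scan $F$ in increasing order, revealing whether $i\in U_p$ and, if so, revealing $a_i$. Let $\pi_i$ be the probability, given the past, that $i\in U_p$ and $a_i=\sigma$. By (9), all the $\pi_i$ are at least $p/8$, except with probability $18N^{-2}$.

Build a set $U'$ during the scan. If $\pi_i\ge p/8$, include $i$ only when $i\in U_p$ and $a_i=\sigma$, and then with probability $p/(8\pi_i)$. Otherwise include it independently with probability $p/8$.

The set $U'$ is exactly $(p/8)$-random, and $a\equiv\sigma$ on $U'$ except with probability $18N^{-2}$. Since $a$ has law $\nu$, any family of measure at least $0.9$ labels $U'$ with $\sigma$ with probability at least $0.8$. Q.E.D.

## Appendix E: Proofs of Theorems 1, 2, and 3

### Proof of Theorem 1

Take a completion of VC dimension $d$, where $1\le d\le N$. Put $L=\lceil\log_2(7N)\rceil$, and choose the parameters of Appendix C by

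$$Q(\theta')=\frac p{16},\qquad Q(\theta)=8e^{-(\ln N)^{2/3}},\qquad t=\frac{(\ln N)^{-1/3}}{12},\qquad\delta=\frac1{20L}.$$

For large $N$ we have $\theta-\theta'\ge(\ln N)^{1/3}$, so $\alpha\le N^{-2}$. Lemma 1 therefore applies to $(p/8,E)$-covering families whenever $|E|\le N/2$. Also

$$\lambda_1\ge20L,\qquad\lambda_2\le d\exp\big(C(\ln N)^{1/3}\big).\tag{10}$$

*Step 1: A tree of families.* Each node carries a family $\mathcal A$ and a minimizer $(\nu,E)$ from Lemma 4, with $E$ required to contain its parent's set. The root has all calibrations, $E=\emptyset$, and cost zero. A node is a leaf if its cost exceeds $\gamma N/2$.

Any other node has $|E|\le N/2$, and is split as follows. Choose a calibration of mass at least $2^{-N}$. Let $w_j$ be the mass of the closed $\mathrm{dist}_E$-ball of radius $4\delta j$ around it. The ball with $j=L$ has diameter at most $2/5$, so Lemmas 1 and 4 give $w_L<0.9$.

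Some $j<L$ satisfies $w_{j+1}\le\sqrt{w_j}$. Otherwise we would have

$$w_L\ge2^{-N/2^L}\ge2^{-1/7}>0.9 .$$

The children are the ball $Y_1$ of radius $4\delta j$ and the complement $Y_2$ of the ball of radius $4\delta(j+1)$, both taken within $\mathcal A$. They have positive mass and are more than $4\delta$ apart. Moreover,

$$\sqrt{\nu(Y_1)}+\sqrt{\nu(Y_2)}\ge w_{j+1}+(1-w_{j+1})=1.$$

By (6), the sum of $e^{-\mathrm{cost}/2}$ over the children is at least its value at the parent. Families shrink strictly, so the tree is finite. It therefore has at least $e^{\gamma N/4}$ leaves. Choose one calibration from each leaf.

*Step 2: One point serves half of the branches.* The internal nodes of a branch use a nested chain of at most $N$ distinct sets $E$. By Lemma 2, (10), and Markov's inequality, we can fix $y$ such that:

- the set $J=J(y)$ has at most $pN$ elements;
- for at least half of the leaves, $y$ is good for every set in the chain.

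Retain those leaves.

Draw $x^1,\dots,x^m$ independently from $\mu_y$, where $m=\lceil3N\delta^{-\lambda_2}\rceil$. There are at most $8^N$ sets $D_E(a,a')$. With probability above $1/2$, the sample meets each of them that has $\mu_y$-measure at least $\delta^{\lambda_2}$.

By (5), the sum $\sum_j2^{|S_\emptyset(x^j)\setminus J|}$ has mean at most $m(1+\alpha)^N\le2m$. It is thus at most $4m$ with probability at least $1/2$. Fix a sample with both properties.

*Step 3: Many branches share one sample.* For a retained leaf, record for each $i\in J$ the first position in the chain at which $i$ is excluded, or record that it never is. There are at most $(N+1)^{pN}$ such records.

A record determines at most $N$ subsets $U\subseteq J$, one for each position, and these include every $E\cap J$ in the chain. Associate with the record all sets

$$S_\emptyset(x^j)\setminus(U\cup U'),\qquad 1\le j\le m,\quad U'\subseteq S_\emptyset(x^j)\setminus J .$$

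There are at most $4mN$ of them. They include $S_E(x^j)$ for every $j$ and every $E$ in the chain.

Consider two retained leaves with the same record. Let $E$ be the set at their last common ancestor. Their calibrations are more than $4\delta$ apart in $\mathrm{dist}_E$, and $y$ is good for $E$. Their classifiers therefore disagree on some $S_E(x^j)$.

Take the most frequent record. Since $p\ln N=o(\gamma)$,

$$\mathrm{GF}(4mN)\ \ge\ \tfrac12e^{\gamma N/4}(N+1)^{-pN}\ \ge\ e^{\gamma N/8}.$$

Sauer's bound and (10) now give

$$\gamma N/8\le d\ln(4mN+1)\le d^2\exp\big(C(\ln N)^{1/3}\big).$$

As $\gamma\ge\exp(-C\sqrt{\ln N})$, the theorem follows. Q.E.D.

### Proof of Theorem 2

Suppose completions of VC dimension at most $d$ exist for arbitrarily large $N$. Below, "bounded" means bounded independently of $N$.

Choose $c<c_1<c_2<c_3<1/2$. In Appendix C, take $Q(\theta)=c_1$, $Q(\theta')=c_2$, and $\delta=0.01$. Take $t$ so small that $\alpha<c_1-c$ and $C_1d\alpha\le c_3-c_2$.

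Let $\mathrm{dis}_E(a,a')$ be the standard normal measure of $D_E(a,a')$. It is at least $\mathrm{dist}_E(a,a')^{\lambda_1}$. By Lemma 1, if $|E|$ is bounded and $N$ is large, every $(c_3,E)$-covering family has $\mathrm{dis}_E$-diameter at least the constant $\eta=2^{-\lambda_1}$.

Form a random partial labeling by labeling each $i\notin E$ independently with probability $s$, using a uniform sign. Let $\omega(\mathcal A,E,s)$ be the probability that it extends to a member of $\mathcal A$. This quantity is subadditive in $\mathcal A$, nondecreasing in $E$, and nonincreasing in $s$. If it is at least $0.8$ and $s\ge2c_3$, then $\mathcal A$ is $(c_3,E)$-covering.

*Restoration.* Suppose $0<s'<s<1$ and $\omega(\mathcal A,E,s)\ge w>0$. We claim that $\omega(\mathcal A,E\cup I,s')\ge0.9$ for some set $I$ whose size is bounded in terms of $s,s',w$.

At some point of $[s',s]$, the derivative of $\omega$ has magnitude at most $1/(s-s')$. This magnitude is the sum, over $i$, of the probability that giving $i$ a random sign destroys extendability. The total influence of the extendability indicator at that point is therefore at most $2/(s-s')$.

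Apply Friedgut's theorem with error $w/100$, and let $I$ be the resulting set of coordinates. Some assignment to $I$ has conditional extendability probability at least $0.9$. Leaving $I$ unlabeled and lowering the density to $s'$ can only increase this probability. This proves the claim.

*Iteration.* Choose $m$ with

$$2^m>e(d+1)(4em/\eta)^d,$$

and choose densities $1>s_0>\dots>s_m=2c_3$. At level $j$ we construct a bounded set $E_j$ and $2^j$ families, each satisfying $\omega(\cdot,E_j,s_j)\ge0.9$. Level zero has all calibrations and $E_0=\emptyset$.

By Haussler's bound, each family at level $j$ can be partitioned into at most $M_0$ cells of $\mathrm{dis}_{E_j}$-diameter at most $\eta/4$, where $M_0$ is bounded. Discard the cells with $\omega<0.1/M_0$. The union of the others is $(c_3,E_j)$-covering, so two of them are at least $\eta/2$ apart.

These two cells are the family's children. Apply restoration to every child, from density $s_j$ to $s_{j+1}$. Add all the resulting sets $I$ to $E_j$ to form $E_{j+1}$.

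Choose one calibration from each family at level $m$. Consider the average of the laws of $S_{E_j}(x)$, $0\le j<m$, with $x$ standard normal. Under this measure, the $2^m$ chosen classifiers have pairwise disagreement at least $\eta/(2m)$. This contradicts Haussler's bound. Q.E.D.

### Proof of Theorem 3

For large $N$, at least half of all calibrations have $N/4$ or more labels of each sign. Fix such an $a$, and put $n_0=\lceil N/100\rceil$.

Let $w^+$ and $w^-$ be any probability vectors on the two classes with entries at most $1/n_0$. From either vector, $k$ independent draws are distinct with probability at least $3/4$. By (2), the mean of $f_a$ is at least $1/2$ under $w^+$ and at most $-1/2$ under $w^-$.

Replace the draws one at a time. Some step lowers the mean by at least $1/k$. Fixing the other $k-1$ draws suitably gives a set $U$ such that

$$\langle w^+-w^-,g_U\rangle\ge1/k,\qquad g_U(i)=f_a(U\cup\{i\}).$$

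By the minimax theorem, a single convex combination $\bar g$ of the vectors $g_U$ satisfies this inequality for all admissible pairs $(w^+,w^-)$.

Take $w^+$ uniform on the $n_0$ positive prototypes with the smallest values of $\bar g$. Take $w^-$ uniform on the $n_0$ negative prototypes with the largest values. Outside these $2n_0$ prototypes, $\bar g$ then separates the two classes by a gap of at least $1/k$.

Average $400k^2$ independent samples from the convex combination. By Chebyshev's inequality, each coordinate deviates from $\bar g$ by $1/(2k)$ or more with probability at most $0.01$. For some such sample, thresholding recovers $a$ with at most $0.04N$ errors.

Thus $a$ is determined by the list of sets $U$, a threshold, the positions of the errors, and the values of $f_a$ on at most $400k^2N\le N^2$ sets specified by the list. Counting these descriptions gives

$$2^{N-1}\le N^{400k^3}\,(400k^2+2)\,2^{N/4}\,\mathrm{GF}(N^2).$$

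The first factor on the right is at most $2^{N/5}$. Hence $\mathrm{GF}(N^2)\ge2^{N/2}$ for large $N$, and Sauer's bound gives the stated VC dimension. Q.E.D.
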